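\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the detection of one-dimensional nonlinear shallow water waves from a single observation point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear shallow water equations (SWE), a wave released from rest is invisible to a height gauge if its initial displacement is odd about the gauge. We ask whether the nonlinear SWE, on the real line with a flat bottom, also have invisible waves. For bounded entropy solutions with zero initial velocity and compactly supported initial displacement $\phi$, we prove that they do not. The record $y$ of one gauge, placed anywhere, satisfies
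\[
\|\phi\|_*^3\le 24\lim_{t\to\infty}t\Big(\int_t^\infty y\Big)^2,
\qquad \|\phi\|_*=\sup_{a<b}\Big|\int_a^b\phi\Big|.
\]
There is no restriction on the amplitude, and the constant $24$ is sharp. Given bounds on the support and amplitude, a record of length proportional to $1/\|\phi\|_*$ suffices for detection, and this order is optimal. In the limit of small amplitude we compute the time-integrated tail of the record. It determines the initial energy, and it distinguishes between all odd initial profiles that are convex to the right of the gauge.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper examines how much a single height gauge can reveal about a long water wave. Our interest is in the part of the initial condition that linear theory regards as unobservable. We derive observability inequalities for the nonlinear model and then determine what information the gauge gains when the amplitude is small.

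Kevlahan, Khan and Protas~\cite{KKP} studied variational data assimilation for the one-dimensional shallow water equations (SWE) on the real line. As in tsunami generation, the water starts at rest with an unknown displacement $\phi$. They showed that the linear problem with one observation point has infinitely many solutions, and they gave a spacing condition for two or more points. The obstruction is visible in d'Alembert's formula: a gauge at $x=0$ records $\frac12(\phi(t)+\phi(-t))$, so the odd part of $\phi$ is lost. Their nonlinear computations use at least two gauges and a short time window.

Nonlinear observability results are available for smooth flows in bounded domains. Li~\cite{Li} treats small classical solutions of quasilinear hyperbolic systems, and Alazard~\cite{Alazard} treats water waves in a tank. These results extend properties of the linearized problem, whereas here the linearized problem has an infinite-dimensional kernel.

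The relevant nonlinear effect is classical. A weak shock sends back a wave of third order in its strength, which Lighthill~\cite{Lighthill} studied by formal asymptotics. For data of small total variation, DiPerna~\cite{DiPerna} and Liu~\cite{Liu87,Liu20} proved convergence to N-waves, and Liu obtained pointwise upper bounds between them. For bounded vanishing viscosity solutions of genuinely nonlinear, strictly hyperbolic $2\times2$ systems, Talamini~\cite{Tal25} proved a space--time $L^4$ decay estimate. Detection requires a different kind of statement, namely a lower bound at one point in terms of the initial condition. We know of no earlier bound of this kind.

We normalize gravity and the mean depth to one, write $h=1+\eta$ for the depth and $u$ for the velocity, and consider
\begin{subequations}\label{eq:swe}
\begin{align}
h_t+(hu)_x&=0,\\
(hu)_t+(hu^2+\tfrac12h^2)_x&=0,\\
\eta(x,0)=\phi(x),\qquad u(x,0)&=0,
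\end{align}
\end{subequations}
for $x\in\RR$, with $\phi\ge-1$ bounded and compactly supported. For smooth flows with $h>0$ this is the system used in~\cite{KKP}. Across bores we conserve mass and momentum and impose the entropy condition. We measure $\phi$ by the largest net volume displaced over an interval,
\[
\|\phi\|_*=\sup_{a<b}\Big|\int_a^b\phi(x)\dd x\Big|.
\]

Our question is whether a nonzero $\phi$ can leave the gauge silent forever. Theorem~\ref{thm:main} shows that it cannot, for any bounded entropy solution, even one with large bores or dry regions. The record bounds $\|\phi\|_*$ with a sharp universal constant. The physical reason is that every bore sends back a \emph{depression}, so the reflections from the two sides cannot cancel. In the limit of small amplitude these reflections determine the initial energy (Theorem~\ref{thm:small}), and they identify the initial profile within an infinite-dimensional class of odd functions (Theorem~\ref{thm:fault}).

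The proofs use several known ideas. The entropies are those of Lions, Perthame and Tadmor~\cite{LPT}. The use of a wave equation with a nonnegative source is due to Sideris~\cite{Sid85,Sid26}. The test function in our comparison principle comes from the work of De~Lellis, Otto and Westdickenberg~\cite{DOW} on the Burgers equation, and our determinant estimate is an elementary case of compensated integrability~\cite{Serre}.

Section~\ref{sec:setting} defines the solutions and the observations. Section~\ref{sec:analytic} gives an analytic description of the record, from which the observability inequalities are deduced in Section~\ref{sec:obs}. Section~\ref{sec:small} treats small amplitudes, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Entropy solutions and the observation operator}\label{sec:setting}

We place the gauge at $x=0$, let $\phi\ne0$ be supported in $[-R,R]$, and fix $K\ge2\sqrt{1+\|\phi\|_\infty}$. The letter $C$ denotes positive absolute constants, and $C_1$ denotes positive constants that depend only on $R$ and $K$. Both may change from line to line. Pointwise statements about $h$ and $u$ hold almost everywhere. In the notation of Table~\ref{tab}, system~\eqref{eq:swe} reads $\eta_t+m_x=0$, $m_t+F_x=0$.

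\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
{\bf Symbol}&{\bf Meaning}\\ \hline
$m=hu$, \ $c=\sqrt h$&momentum and wave speed\\
$w=u+2c$, \ $z=u-2c$&Riemann invariants\\
$Q=hu^2+\frac12\eta^2$&nonlinear part of the momentum flux\\
$F=\eta+Q$&momentum flux relative to rest\\
$e=\frac12(hu^2+\eta^2)$&energy density\\
$S=\int\phi$, \ $a_0(x)=\int_x^\infty\phi$&total and partial displaced volumes\\
$y(t)$&record of the gauge\\ \hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

Let $\mathrm{d}\nu=\frac2\pi\sqrt{1-\theta^2}\dd\theta$ on $[-1,1]$. Each function $g(\xi)$ generates an entropy pair
\[
\alpha_g=h\int g(u+2c\theta)\dd\nu,\qquad
\beta_g=h\int(u+c\theta)\,g(u+2c\theta)\dd\nu .
\]
An \emph{entropy solution} is a bounded pair $(h,u)$, with $h\ge0$ and with $u=0$ where $h=0$, such that
\begin{equation}\label{eq:ent}
\iint(\alpha_g\psi_t+\beta_g\psi_x)\dd x\dd t+\int\alpha_g|_{t=0}\,\psi(x,0)\dd x\ge0
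\end{equation}
for every convex $g$ and every compactly supported Lipschitz function $\psi\ge0$. The vanishing viscosity method gives a global entropy solution for all the data considered here~\cite{LPS}. We do not assume uniqueness.

The choice $g=\frac12\xi^2-1$ gives $e_t+j_x\le0$, where $j=\frac12hu^3+m\eta$ satisfies $|j|\le(|u|+c)e$. Disturbances therefore spread at finite speed. The choice $g=(|\xi|-K)_+$ then gives $|u|+2c\le K$. Hence the water is at rest for $|x|\ge R+Kt$, and
\begin{equation}\label{eq:energy}
\int Q\dd x\le2\int e\dd x\le\|\phi\|_{L^2}^2 .
\end{equation}

The \emph{record} $y(t)$ is any weak-$*$ limit of $\frac1{2\delta}\int_{-\delta}^\delta\eta(x,t)\dd x$ along a sequence $\delta\to0$. It always exists, and it equals $\eta(0,t)$ when $\eta$ has a trace at the gauge (see~\cite{Tal26} for traces away from dry states). Along a subsequence, the same averages of $Q$ converge to a function $\bar Q(t)\ge0$.

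We work with the Lipschitz potentials
\[
M=\int_x^\infty m\dd x',\qquad N=\int_x^\infty\eta\dd x',\qquad A=M+N,\qquad B=M-N,
\]
and the mass coordinate $Y=x-N$. They satisfy $M_t=F$, $N_t=m$, $Y_x=h$, $Y_t=-m$ and
\begin{equation}\label{eq:AB}
A_t+A_x=Q,\qquad B_t-B_x=Q,\qquad A|_{t=0}=-B|_{t=0}=a_0 .
\end{equation}
By~\eqref{eq:energy}, $|M|+|N|\le C_1\sqrt{1+t}$. The reflection $(x,u)\mapsto(-x,-u)$ preserves entropy solutions and the record, and it replaces $A$ and $B$ by $B(-x,t)+S$ and $A(-x,t)-S$.

Since $Q\ge0$, the quantities $p(t)=\max_xA$ and $q(t)=\max_xB$ are nondecreasing. We set $P(t)=p(t)+q(t)$ and write $p,q,P$ for the limits as $t\to\infty$. Then
\begin{equation}\label{eq:P}
P\ge P(0)=\|\phi\|_*,\qquad -q\le A\le p,\qquad -p\le B\le q,\qquad |M|,|N|\le P .
\end{equation}

Finally, let
\[
I(t)=\int_0^t\!\!\int_\RR Q\dd x\dd\tau,\qquad
G(t)=\int_0^t\!\!\int_{|x|<t-\tau}Q\dd x\dd\tau\le I(t).
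\]
Integrating~\eqref{eq:AB} along the two segments $|x|+\tau=t$ shows that, for $t>R$,
\begin{equation}\label{eq:G}
G'(t)=\big(A(0,t)-S\big)+B(0,t)=2M(0,t)-S,\qquad \tfrac12G''=y+\bar Q .
\end{equation}
Both $A(0,t)-S$ and $B(0,t)$ are nonnegative. Our task is to estimate $G$ and to show that $\bar Q$ is negligible.

\section{Analytic description of the record}\label{sec:analytic}

\subsection{The region between the outgoing waves}

For $g=(\xi-\xi_0)_+^2$ we have $\alpha_g>0$ exactly when $h>0$ and $w>\xi_0$. In that case $\beta_g=(u+c\vartheta)\alpha_g$, where $\vartheta$ is the mean of $\theta$ for the weight $(\theta-\theta_0)_+^2\dd\nu$ and $\theta_0=(\xi_0-u)/(2c)<1$. We have
\begin{equation}\label{eq:theta}
\vartheta\ge\frac{2+\theta_0}3\quad\text{if }\theta_0\ge-1,\qquad
\vartheta=\frac{2|\theta_0|}{1+4\theta_0^2}\quad\text{if }\theta_0\le-1 .
\end{equation}
The second formula is a direct computation. For the first, $(2+\theta_0)/3$ is the mean for the weight $(\theta-\theta_0)_+^2\sqrt{1-\theta}$, and the increasing factor $\sqrt{1+\theta}$ can only raise it.

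\begin{lemma}\label{lem:sep}
There is $T_0\ge R$, depending only on $R$ and $K$, such that for $t>T_0$ we have $w\le2$ when $x<t-T_0$ and $z\ge-2$ when $x>T_0-t$.
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be generated by $(\xi-2)_+^2$. If $\zeta$ is Lipschitz and $\alpha\zeta_t+\beta\zeta_x\le0$, then $\int\alpha\zeta_+\dd x$ does not increase with time, by~\eqref{eq:ent}. For $\zeta=t-x-LY-C_1$,
\[
\alpha\zeta_t+\beta\zeta_x=\alpha\,(1-u-c\vartheta-Lc^3\vartheta).
\]
Suppose $\alpha>0$. If $c\le\frac12$, then $u>1$. If $c>\frac12$, then $|\theta_0|\le K+2$, so $\vartheta$ has a positive lower bound. The expression is therefore nonpositive for a large $L=L(K)$.

Choose $C_1$ so that $\zeta(x,0)\le0$ on $[-R,R]$. Then $w\le2$ wherever $\zeta>0$. Since $|Y-x|\le C_1\sqrt{1+t}$, this set contains $\{x<1,\ t>T_0-1\}$ if $T_0$ is large. By reflection, $z\ge-2$ on $\{x>-1,\ t>T_0-1\}$.

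For $t>T_0-1$, the condition $w>2$ now implies $z\ge-2$, and hence $u>0$. Then $u+c\theta>1$ whenever $u+2c\theta>2$, so $\beta\ge\alpha$. Thus $\int\alpha\,(t-T_0-x)_+\dd x$ does not increase for $t>T_0-1$. It vanishes on $(T_0-1,T_0)$, and so it vanishes afterwards. Reflection gives the statement for $z$.
\end{proof}

Where $z\ge-2$ we have $-B_x=m-\eta\ge(c-1)^2(2c+1)\ge0$. Likewise $A_x\ge0$ where $w\le2$. For $t\ge T_0$ the maximum of $A$ is therefore attained on $x\ge0$, and
\begin{equation}\label{eq:B}
0\le B(x,t)\le G'(t),\qquad A\le2M\qquad(x\ge0,\ t\ge T_0).
\end{equation}

In the cone $\cone=\{|x|<t-T_0\}$ both bounds hold, so $|u|\le2(1-c)$. Hence $\eta\le0$ and $hu^2\le4c^2(1-c)^2\le c\eta^2$, which gives
\begin{equation}\label{eq:det}
Q\le\tfrac32\eta^2,\qquad
\eta F-m^2=\tfrac12(1+h)\eta^2-hu^2\ge\tfrac12(1-c)^2\eta^2\ge\tfrac18\eta^4 .
\end{equation}
The field $(-N,M)$ is the gradient of a function whose Hessian is $\left(\begin{smallmatrix}\eta&-m\\-m&F\end{smallmatrix}\right)$. By~\eqref{eq:det}, this function is concave in $\cone$. In particular $M(0,t)$ is nonincreasing for $t\ge T_0$, so $G$ is concave there, and
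\begin{equation}\label{eq:conc}
G'(s)\le2G(s)/s\le2I(s)/s\qquad(s\ge2T_0).
\end{equation}

\begin{lemma}\label{lem:int}
Let $\Omega\subset\cone\cap\{x\ge0,\ 2T_0\le\tau\le t\}$ be a convex set on which $A$ and $B$ have oscillation at most $\omega$. Then $\iint_\Omega Q\le C\omega\,(tI(t))^{1/3}$.
\end{lemma}

\begin{proof}
Consider the part of $\Omega$ with $s\le\tau\le2s$, where $2T_0\le s\le t$. Since $|\eta|=N_x$, we have $\iint|\eta|\le\omega s$ there. The integral of the Hessian determinant of a concave $C^{1,1}$ function of two variables is the area of the image of its gradient. By~\eqref{eq:B} this area is at most $\frac12\omega G'(s)$, so~\eqref{eq:det} and~\eqref{eq:conc} give $\iint\eta^4\le8\omega I(t)/s$. By H\"older's inequality, $\iint\eta^2\le2\omega(sI(t))^{1/3}$. We sum over $s=2T_0,4T_0,\dots$.
\end{proof}

\subsection{A comparison principle}

Define the convex function
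\[
H(v)=\tfrac12\big((1+\tfrac v2)^4-1\big)=v+\tfrac34v^2+\tfrac14v^3+\tfrac1{32}v^4 .
\]

\begin{lemma}\label{lem:comp}
Let $t_1\ge T_0$, and let $\varphi(Y,t)$ be Lipschitz on $\RR\times[t_1,\infty)$ with $|\varphi_Y|\le1$ and $\varphi_t\ge H(-\varphi_Y)$. In the quadrant $x\ge0$, $t\ge t_1$, suppose that $M\le\varphi(Y,t)$ when $x=0$, when $t=t_1$, and when $x\ge R+Kt$. Then $M\le\varphi(Y,t)$ in the whole quadrant.
\end{lemma}

\begin{proof}
By Jensen's inequality we may mollify $\varphi$ and add a small constant, so we assume that $\varphi$ is smooth. Suppose that the conclusion fails before some time $t_2$. After adding a small multiple of $1/(t_2-t)$ to $\varphi$, we find an interior maximum $(x_*,t_*)$ of $M-\varphi(Y,t)$ at which $\varphi_t>H(-\varphi_Y)$. At this point write $-\varphi_Y=v$ and $\varphi_t=\frac12(c_*^4-1)$, where $c_*>1+v/2$.

The function $W=M-\varphi(Y,t)-(x-x_*)^2-(t-t_*)^2$ has a strict maximum at $(x_*,t_*)$. For bounded $\sigma$,
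\[
W_t+\sigma W_x=\Gamma(\sigma)+o(1),\qquad
\Gamma(\sigma)=h(u-v)(u-\sigma)+\tfrac12(c^4-c_*^4),
\]
where the error tends to zero uniformly as $(x,t)\to(x_*,t_*)$. The states $(c,u)$ lie in the compact set $\mathcal K=\{c\ge0,\ z\ge-2,\ w\le K\}$, on which $z>v-2c_*$. Let $(\alpha,\beta)$ be generated by $(\xi-v-2c_*)_+^2$. We examine two cases in $\mathcal K$.

If $\alpha>0$, put $k=c_*/c$. The inequality $z>v-2c_*$ becomes $k>k_0:=(1+\theta_0)/2$, and
\[
\Gamma(\beta/\alpha)=c^4\big[\tfrac12(1-k^4)-2(k-\theta_0)\vartheta\big].
\]
For fixed $\theta_0$ the bracket decreases with $k\ge0$. If $\theta_0\ge-1$, then by~\eqref{eq:theta} its value at $k_0$ is at most
\[
(1-k_0)\big[\tfrac12(1+3k_0)-\tfrac23(1+2k_0)\big]=-\tfrac16(1-k_0)^2 .
\]
If $\theta_0<-1$, its value at $k=0$ is less than $\frac12-\frac45$. Thus $\Gamma(\beta/\alpha)<0$.

If $\alpha=0$, we claim that $\Gamma(v)<0$. This is clear when $c=0$. Otherwise $w\le v+2c_*$, so $c<c_*$ and $|u-v|\le2(c_*-c)$. Then
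\[
h(u-v)^2\le4c^2(c_*-c)^2\le c_*^2\,c\,(c_*-c)<\tfrac12(c_*^4-c^4).
\]

The function $\alpha\Gamma(\beta/\alpha)$ extends continuously by zero to $\{\alpha=0\}$. By compactness, $\alpha\Gamma(\beta/\alpha)+\gamma\Gamma(v)$ has a negative maximum on $\mathcal K$ for some small $\gamma>0$. Consequently
\[
(\alpha+\gamma)W_t+(\beta+\gamma v)W_x<0
\]
in a neighbourhood of $(x_*,t_*)$. In this neighbourhood take $\psi=(W-W(x_*,t_*)+\delta)_+$, with $\delta>0$ so small that $\psi$ has compact support there. Since $\iint(\psi_t+v\psi_x)=0$, we obtain $\iint(\alpha\psi_t+\beta\psi_x)<0$. This contradicts~\eqref{eq:ent}.
\end{proof}

We first apply the lemma with $t_1=T_0$ and the constant $\varphi=\frac12P(T_0)$. The condition at $x=0$ holds because $M(0,t)$ is nonincreasing. By~\eqref{eq:B} we get $p\le P(T_0)$, and by reflection $q+S\le P(T_0)$. Since $|S|\le P(0)$,
\begin{equation}\label{eq:Pfin}
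P\le3P(T_0)\le C_1 .
\end{equation}
We now increase $T_0$, still depending only on $R$ and $K$, so that $T_0\ge P$.

\begin{lemma}\label{lem:I}
For $t\ge2T_0$ we have $Q(x,\tau)=0$ when $\tau<t$ and $|x|>\tau+C_1+3\sqrt{Pt}$. Moreover,
\begin{equation}\label{eq:I}
I(t)\le CP^{3/2}\sqrt t+C_1P .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=\sqrt{P/t}\le1$ and $L=R+KT_0+P$. Since $H(v)\le v+2v^2$, Lemma~\ref{lem:comp} applies with $t_1=T_0$ to
\[
\varphi(Y,\tau)=\max\{0,\ P-v(Y-\tau-L)+2v^2\tau\}.
\]
Indeed, at each boundary point either $M=0$, or $Y\le L$ and $\varphi\ge P$. It follows that $A(x,t)\le0$ for $x-t\ge L+P+3\sqrt{Pt}$. There $a_0(x-t)=0$, so~\eqref{eq:AB} and reflection give the first claim.

By~\eqref{eq:AB} and~\eqref{eq:P}, the integral of $Q$ along a line of speed $\pm1$ is at most $P$. The regions $\tau\le2T_0$ and $|x|\ge\tau-T_0$ therefore contribute at most $C_1P+6P^{3/2}\sqrt t$ to $I(t)$. By Lemma~\ref{lem:int} and reflection, the rest contributes at most $CP(tI(t))^{1/3}$. Young's inequality gives~\eqref{eq:I}.
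\end{proof}

In particular $G'(t)\to0$. Since $y\le0$ for $t>T_0$, relation~\eqref{eq:G} becomes
\begin{equation}\label{eq:rec}
\int_t^\infty|y|\dd\tau=\tfrac12G'(t)+\int_t^\infty\bar Q\dd\tau\qquad(t\ge T_0).
\end{equation}

\subsection{The nonlinear term at the gauge}

\begin{lemma}\label{lem:trace}
For $s\ge4T_0$ we have $\int_s^{2s}\bar Q\dd t\le C_1s^{-5/3}I(3s)^{4/3}$.
\end{lemma}

\begin{proof}
Up to a constant in the flux, $g=\xi^3-3\xi$ generates
\[
\alpha=hu^3+3m\eta,\qquad \beta=hu^2\big(u^2+\tfrac92h-3\big)+\tfrac12\eta^2(2h+1).
\]
If $h\ge\frac23$, both terms of $\beta$ are nonnegative. If $h<\frac23$, the first is at least $-\frac9{16}h(2-3h)^2\ge-\frac3{16}(2-3h)$ and the second is at least $\frac14(2-3h)$. Thus $\beta>0$ except at rest, where its quadratic part is $\frac32(u^2+\eta^2)$. Hence
\[
Q\le C_1\beta,\qquad |\alpha|+|\beta|+e+|j|\le C_1Q .
\]

The functions $3K\xi^2\pm g$ are convex on $[-K,K]$, so $|\alpha_t+\beta_x|\le-6K(e_t+j_x)$ as measures. Let $\psi\ge0$ be a test function supported in $t>0$. We test $\alpha_t+\beta_x$ with $\psi$ times the ramp that rises linearly from $0$ to $1$ on $[-\delta,\delta]$, and let $\delta\to0$. This gives
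\[
\int\psi(0,t)\bar Q\dd t\le C_1\iint|\nabla\psi|\,Q .
\]
Therefore $\int_s^{2s}\bar Q\le C_1s^{-1}\iint_DQ$, where $D=[-\frac s8,\frac s8]\times[\frac s2,3s]\subset\cone$.

On the right half of $D$ we have $0\le B\le4I(3s)/s$ by~\eqref{eq:B} and~\eqref{eq:conc}. Since $A_x\ge0$ in $\cone$, relation~\eqref{eq:AB} also gives
\[
0\le A(x,\tau)-S\le\frac8s\int_{s/8}^{s/4}\big(A(x',\tau)-S\big)\dd x'\le\frac8sI(3s).
\]
We apply Lemma~\ref{lem:int} with $\omega=8I(3s)/s$ and treat the left half by reflection.
\end{proof}

\subsection{The outgoing waves}

For a continuous function $a$ with oscillation at most $P$, define the Hopf--Lax envelope
\[
\E_ta(\sigma)=\max_\xi\Big[a(\xi)-\frac{2(\sigma-\xi)^2}{3t}\Big].
\]
Every maximizer satisfies $|\sigma-\xi|\le\sqrt{3Pt/2}$. Consequently, almost everywhere,
\begin{equation}\label{eq:env}
|\partial_\sigma\E_ta|\le2\sqrt{P/t},\qquad
\partial_t\E_ta=\tfrac38(\partial_\sigma\E_ta)^2\le P/t .
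\end{equation}
Given $t_1\ge T_0$, put $a(\sigma)=A(\sigma+t_1,t_1)$ and $b(\sigma)=B(\sigma-t_1,t_1)$. Then $a\ge a_0$ and $b\ge-a_0$, with equality for $|\sigma|\ge R+(K+1)t_1$. The next lemma is a quantitative form of the familiar approximation of an outgoing wave by the Burgers equation.

\begin{lemma}\label{lem:HL}
Let $r=t-t_1\ge P$ and $\delta=(P/r)^{1/3}$. For $x\ge0$,
\[
-2P\delta\le A(x,t)-\E_ra(x-t)\le G'(t_1)+6P\delta .
\]
\end{lemma}

\begin{proof}
For $|v|\le1$ and $\bar\eta=v+v^2/4$, expanding the squares gives
\begin{align*}
\big(\partial_t+(1+\tfrac32v)\partial_x\big)\big(A-\tfrac v2N\big)
&=h(u-v)^2+\tfrac12(\eta-\bar\eta)^2-v^2-\tfrac12\bar\eta^2\\
&\ge-\tfrac32v^2-|v|^3 .
\end{align*}
By continuity this inequality may be integrated along every line of speed $1+\frac32v$. Let $\xi$ be a maximizer for $\E_ra(x-t)$, and take $v=2(x-t-\xi)/(3r)$, so that $|v|\le\sqrt{P/r}$. Integration from $(\xi+t_1,t_1)$ to $(x,t)$ gives $A(x,t)\ge\E_ra(x-t)-|v|P-|v|^3r$, which proves the lower bound.

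For the upper bound, let $\lambda(\tau)=\delta r+(1+\delta)(\tau-t_1)$ and
\[
2\varphi(Y,\tau)=\E_{\lambda(\tau)}a(Y-\tau)+G'(t_1)+2P\delta .
\]
By~\eqref{eq:env}, $v=-\varphi_Y$ satisfies $|v|\le\delta$, and $\varphi_\tau=v+\frac34(1+\delta)v^2\ge H(v)$. Since $|Y-x|\le P$, we have $2\varphi\ge a(x-\tau)+G'(t_1)$. This is at least $2M$ at $\tau=t_1$ by~\eqref{eq:B}, at $x=0$ by~\eqref{eq:G} and the concavity of $G$, and for $x\ge R+K\tau$ because $M=0$ there. Lemma~\ref{lem:comp} gives
\[
A(x,t)\le2M(x,t)\le\E_{(1+2\delta)r}\,a(x-t)+G'(t_1)+4P\delta ,
\]
and~\eqref{eq:env} completes the proof.
\end{proof}

\begin{lemma}\label{lem:G}
Let $t_1\ge2T_0$ and $\ell=C_1t_1+5\sqrt{Pt}$, with $C_1$ sufficiently large. If $t\ge4\ell$, then
\[
\Big|G(2t)-\int_\RR(\E_ta+\E_tb)\dd\sigma\Big|\le I(\ell)+C\rho\,\big(\ell+(tI(2t))^{1/3}\big),
\]
where $\rho=G'(t_1)+P(P/t)^{1/3}+P\ell/t$.
\end{lemma}

\begin{proof}
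We divide the triangle $|x|+\tau<2t$, $\tau>0$, into pieces. By~\eqref{eq:AB}, Lemma~\ref{lem:HL} and~\eqref{eq:env}, the strip $|x-\tau|<\ell$ contributes
\[
\int_{-\ell}^{\ell}\big[A(t+\tfrac\sigma2,t-\tfrac\sigma2)-a_0(\sigma)\big]\dd\sigma
=\int_\RR(\E_ta-a_0)\dd\sigma+O(\rho\ell).
\]
Here we used $\E_ta=a_0$ for $|\sigma|\ge\ell$. By reflection, the strip $|x+\tau|<\ell$ contributes $\int(\E_tb+a_0)+O(\rho\ell)$. Their overlap contributes at most $I(\ell)$, and $Q=0$ for $|x|>\tau+\ell$ by Lemma~\ref{lem:I}.

The remaining piece is $|x|<\tau-\ell$. In its right half we have $0\le B\le G'(t_1)$ and, by Lemma~\ref{lem:HL},
\[
S\le A(x,\tau)\le A(x+2t-\tau,2t)\le\E_{2t-t_1}a(x-\tau)+C\rho=S+C\rho .
\]
Lemma~\ref{lem:int} with $\omega=C\rho$, together with reflection, bounds this piece.
\end{proof}

\section{Observability inequalities for a single observation point}\label{sec:obs}

We can now answer the question posed in the introduction.

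\begin{theorem}\label{thm:main}
Let $\phi\ge-1$ be bounded, nonzero and supported in $[-R,R]$, and let $y$ be the record of any entropy solution of~\eqref{eq:swe}. Then $y\le0$ for $t>T_0$, and the following hold.
\begin{enumerate}
\item[(a)] There are absolute constants $C$ and $\Lambda>1$, and a constant $C_1=C_1(R,K)$, such that
\[
\|\phi\|_*^3\le C\,T^2\int_{T/\Lambda}^Ty^2\dd t\qquad\text{for all }T\ge C_1/\|\phi\|_* .
\]
\item[(b)] The limit $\kappa=\lim_{t\to\infty}\sqrt t\int_t^\infty|y|\dd\tau$ exists and is finite, and
\[
\|\phi\|_*^3\le24\,\kappa^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The sign of $y$ follows from Lemma~\ref{lem:sep}.

(a) By~\eqref{eq:Pfin}, either $p(T_0)$ or $q(T_0)$ is at least $P/6$. Take $t_1=T_0$. After a reflection if necessary, $\max a-\min(0,S)\ge P/6$. The maximum is attained at a point $\xi_0$ with $|\xi_0|\le C_1$, and
\[
\E_ra(\sigma)\ge\max a-P/24\qquad\text{for }|\sigma-\xi_0|\le\tfrac14\sqrt{Pr}.
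\]
On one of the half-lines $\pm\sigma>R$ we have $a_0=\min(0,S)$.

Let $t=T_0+r$, and suppose that $Pr\ge C_1$ with $C_1$ large. Since $P\le T_0$, the ratio $P/r$ is then small. The lower bound in Lemma~\ref{lem:HL} gives $A(\sigma+t,t)-a_0(\sigma)\ge P/12$ on a subinterval of $(-t,t)$ of length $\frac18\sqrt{Pr}$. The corresponding segments of speed one lie in the triangle that defines $G(3t)$, so $G(3t)\ge P^{3/2}\sqrt r/96$. Combining this with~\eqref{eq:I}, we find an absolute constant $C_0\ge1$ such that
\[
C_0^{-1}P^{3/2}\sqrt t\le G(t)\le C_0P^{3/2}\sqrt t\qquad(t\ge C_1/P).
\]

Set $\lambda=4C_0^4$ and $\Lambda=256C_0^8$. Concavity and~\eqref{eq:conc} give
\[
G'(t)\ge\frac{G(\lambda t)-G(t)}{\lambda t}\ge\frac{P^{3/2}}{4C_0^3\sqrt t},\qquad
G'(\Lambda t)\le\frac{P^{3/2}}{8C_0^3\sqrt t}.
\]
Since $|y|\ge-\frac12G''$, it follows that $\int_t^{\Lambda t}|y|\ge P^{3/2}/(16C_0^3\sqrt t)$. We take $t=T/\Lambda$ and use the Cauchy--Schwarz inequality and $P\ge\|\phi\|_*$.

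(b) Fix $t_1\ge2T_0$. As $t\to\infty$, the function $(\E_ta-a_0)(s\sqrt t)$ tends to $(p(t_1)-\frac23s^2)_+$ for $s>0$ and to $(p(t_1)-S-\frac23s^2)_+$ for $s<0$. It is bounded, with bounded support in $s$. Together with the reflected statement for $b$, this gives
\[
\frac1{\sqrt t}\int(\E_ta+\E_tb)\dd\sigma\to\sqrt{\tfrac23}\;\Sigma\big(p(t_1),q(t_1)\big),
\]
where $\Sigma(p,q)=p^{3/2}+(p-S)^{3/2}+q^{3/2}+(q+S)^{3/2}$.

By~\eqref{eq:I}, the error in Lemma~\ref{lem:G} is at most $(C_1G'(t_1)+o(1))\sqrt t$. Letting $t\to\infty$ and then $t_1\to\infty$, we obtain $G(t)\sim\Sigma(p,q)\sqrt{t/3}$. This relation may be differentiated because $G$ is concave. Lemma~\ref{lem:trace} and~\eqref{eq:I} give $\int_t^\infty\bar Q=O(1/t)$, so~\eqref{eq:rec} yields
\begin{equation}\label{eq:kappa}
\kappa=\frac{\Sigma(p,q)}{4\sqrt3}.
\end{equation}
The four nonnegative numbers $p$, $p-S$, $q$, $q+S$ have sum $2P$. By convexity $\Sigma\ge4(P/2)^{3/2}$, and therefore $24\kappa^2\ge P^3\ge\|\phi\|_*^3$.
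\end{proof}

In the language of data assimilation, $\frac12\int_0^Ty^2\dd t$ is the least-squares cost of the guess that there is no wave. Part~(a) bounds this cost from below, although in the linear model it vanishes for every odd $\phi$. The price is a long observation time, whose order cannot be reduced.

\begin{proposition}\label{prop:silent}
Let $f\in C_c^\infty(-1,1)$ be odd and nonzero. There is $\gamma>0$ such that, for all small $\eps$, some smooth $\phi^\eps=\eps f+O(\eps^2)$ supported in $[-2,2]$ has $y=0$ on $[0,\gamma/\eps]$, for every entropy solution.
\end{proposition}

\begin{proof}
We regard $x$ as the evolution variable and solve
\[
w_x+\frac{w_t}{u+c}=0,\qquad z_x+\frac{z_t}{u-c}=0,\qquad h(0,t)=1,\quad u(0,t)=-\eps f(t),
\]
for $t\in\RR$. By the classical local theory for symmetric hyperbolic systems~\cite{Dafermos}, there is a unique smooth solution within $O(\eps)$ of rest for $|x|\le4\gamma/\eps$, with $\gamma=\gamma(f)>0$. The problem is invariant under $(t,u)\mapsto(-t,-u)$, so $u(x,0)=0$.

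The invariants $w$ and $z$ are constant along curves of speed $\pm1+O(\eps)$. Hence $\eta(x,0)=\eps f(x)+O(\eps^2)$, and the water is at rest for $|x|\ge2(1+|t|)$. The solution thus extends to a smooth solution $(\tilde h,\tilde u)$ of~\eqref{eq:swe} on $\RR\times[0,\gamma/\eps]$. Every entropy solution agrees with it by the usual relative energy argument~\cite{Dafermos}, because $\frac12\int[h(u-\tilde u)^2+(h-\tilde h)^2]\dd x$ starts at zero and grows at a relative rate of at most $2\|\tilde u_x\|_\infty$.
\end{proof}

\section{Information recovered at small amplitude}\label{sec:small}

\subsection{The limiting record}

For a bounded, compactly supported function $f$, let $a_f(x)=\int_x^\infty f$ and
\[
\A_f(\tau)=\int_\RR\big[\E_\tau a_f+\E_\tau(-a_f)\big]\dd\sigma,\qquad \A_f(0)=0 .
\]
This is the area between the upper and lower parabolic envelopes of $a_f$.

\begin{theorem}\label{thm:small}
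Let $\phi^\eps=\eps f^\eps$, where the $f^\eps$ are uniformly bounded, are supported in $[-R,R]$, and converge in $L^2$ to $f\ne0$ as $\eps\to0$. Let $y^\eps$ be the record of any corresponding entropy solution. Then $\A_f\in C^1[0,\infty)$, $\A_f'(0)=\frac34\|f\|_{L^2}^2$, and
\begin{equation}\label{eq:limit}
\sup_{t\ge4T_0}\Big|\,\eps^{-2}\int_t^\infty|y^\eps|\dd\tau-\tfrac14\A_f'(\eps t/2)\Big|\to0,
\end{equation}
where $T_0$ is independent of $\eps$. Moreover, $\eps^{-3/2}\kappa^\eps$ converges to a limit $\kappa_f$ with
\begin{equation}\label{eq:sharp}
12\kappa_f^2\le\|f\|_*^3\le24\kappa_f^2 .
\end{equation}
Equality holds on the right if $f$ is even and has mean zero.
\end{theorem}

\begin{proof}
Take $K=3$ and $t_1=2T_0$. By~\eqref{eq:energy} and~\eqref{eq:conc}, $I(t)=O(\eps^2t)$ and $G'(t_1)=O(\eps^2)$. The function $a-a_0$ is $O(\eps^2)$ in $L^1$, and its derivative is $O(\eps)$ in $L^2$. Hence $a/\eps\to a_f$ uniformly, and similarly $b/\eps\to-a_f$.

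Letting $t\to\infty$ in Lemma~\ref{lem:HL} gives $\max a\le p\le\max a+G'(t_1)$. Thus $p/\eps\to\max a_f$, and by reflection $q/\eps\to-\min a_f$. After division by $\eps$, each of the pairs $(p,q)$ and $(p-S,q+S)$ has limiting sum $\|f\|_*$. Formula~\eqref{eq:kappa} now gives~\eqref{eq:sharp}. If $f$ is even with mean zero, then $a_f$ is odd, so the four limits coincide and equality holds.

Next apply Lemma~\ref{lem:G} with $t=\tau/\eps$ and $\tau>0$ fixed. Both $\ell$ and $tI(2t)$ are bounded, and $\rho=O(\eps^{5/3})$. Since $\E_{\tau/\eps}(\eps a_f)=\eps\E_\tau a_f$, we get $\eps^{-1}G(2\tau/\eps)\to\A_f(\tau)$. Therefore $\A_f$ is concave. By its definition it is also a convex function of $1/\tau$, so it has no corners and is $C^1$ for $\tau>0$. Concavity then gives
\begin{equation}\label{eq:slow}
2\eps^{-2}G'(2\tau/\eps)\to\A_f'(\tau).
\end{equation}
Dominated convergence gives $\A_f(\tau)/\tau\to\frac34\|f\|_{L^2}^2$ as $\tau\to0$. Also $\A_f'\to0$ at infinity, since $\A_f=O(\sqrt\tau)$ there.

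It remains to consider bounded times. Since $Q$ and $m-cu$ are $O(\eps^2)$ in $L^1$, the pair $\eps^{-1}(\eta,cu)$ converges weakly in $L^2(\RR\times(0,t))$ to the linear solution, whose components are $\frac12(f(x-\tau)\pm f(x+\tau))$. That solution conserves energy, so the convergence is strong by~\eqref{eq:energy}. Hence $\eps^{-2}G$ converges to the corresponding integral for the linear solution, whose derivative is $\frac38\|f\|_{L^2}^2$ for $t>R$. By concavity, $2\eps^{-2}G'(4T_0)\to\A_f'(0)$.

Since $G'$ is nonnegative and monotone, this limit and~\eqref{eq:slow} imply that $2\eps^{-2}G'(t)-\A_f'(\eps t/2)\to0$ uniformly for $t\ge4T_0$. Finally, Lemma~\ref{lem:trace} gives $\int_{4T_0}^\infty\bar Q=O(\eps^{8/3})$, and~\eqref{eq:limit} follows from~\eqref{eq:rec}.
\end{proof}

The equality case shows that the constant $24$ in Theorem~\ref{thm:main} is sharp. The left inequality in~\eqref{eq:sharp} shows that $\|\cdot\|_*$ cannot be replaced in part~(b) by a strictly stronger norm.

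Taking a fixed $t\ge4T_0$ in~\eqref{eq:limit}, we obtain a formula for the initial energy:
\[
\tfrac12\|\phi^\eps\|_{L^2}^2=-\Big(\frac83+o(1)\Big)\int_t^\infty y^\eps\dd\tau .
\]
This includes the energy of waves that never pass the gauge.

\subsection{Identification of linearly invisible profiles}

We call $f\ne0$ a \emph{fault profile} if it is odd, bounded, compactly supported and convex on $(0,\infty)$. Such a function jumps upward at the origin and decays monotonically on both sides, like the displacement above an idealized vertical fault. Every fault profile has zero record in the linear model.

\begin{theorem}\label{thm:fault}
If $f$ and $\tilde f$ are distinct fault profiles, then $\A_f\ne\A_{\tilde f}$. Consequently, the corresponding records in Theorem~\ref{thm:small} satisfy
\[
\liminf_{\eps\to0}\ \eps^{-2}\int_{4T_0}^\infty|y^\eps-\tilde y^\eps|\dd t>0 .
\]
\end{theorem}

\begin{proof}
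Put $s=3\tau/4$. By the Hopf--Lax formula, $k_\pm=-\partial_\sigma\E_\tau(\pm a_f)$ are the entropy solutions of $k_s+(k^2/2)_\sigma=0$ with data $\pm f$. They equal $(\sigma-\xi)/s$, where $\xi$ is the maximizer, and $\partial_s\A_f=\frac12\int(k_+^2+k_-^2)\dd\sigma$. The energy balance for solutions of bounded variation~\cite{Dafermos} says that, for almost every $s$, the quantity $-12\,\partial_s^2\A_f$ is the sum of the cubes of the shock strengths of $k_+$ and $k_-$.

Let $\bar f(\xi)=\xi^{-1}\int_0^\xi f=\int_0^1f(\lambda\xi)\dd\lambda$, which is convex for $\xi>0$. The functions
\[
\mu_1(\xi)=\frac{f(\xi)}\xi,\qquad
\mu_2(\xi)=-2\bar f'(\xi)=\frac2{\xi^2}\Big(\int_0^\xi f-\xi f(\xi)\Big)
\]
are continuous, nonnegative and nonincreasing. Set $\xi_i(s)=\sup\{\xi>0:\mu_i(\xi)\ge1/s\}$, with $\sup\emptyset=0$.

Both $k_+$ and $k_-$ are odd, and for $\sigma>0$ the maximizer lies in $[0,\infty)$. For $k_-$ it is the unique root of $\xi-sf(\xi)=\sigma$. The only shock is therefore at $\sigma=0$, with strength $2\xi_1/s$.

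For $k_+$ the maximizer minimizes $\xi\,(\frac12\xi+s\bar f(\xi)-\sigma)$. It is zero while $\sigma<\inf(\frac12\xi+s\bar f)$, and it jumps to $\xi_2$ at that value. Afterwards it is the largest root of $\xi+sf(\xi)=\sigma$, which varies continuously because $f$ is convex. Thus $k_+$ has two shocks of strength $\xi_2/s$, or none if $\xi_2=0$. Altogether,
\begin{equation}\label{eq:cubes}
-6s^3\,\partial_s^2\A_f=4\xi_1^3+\xi_2^3 .
\end{equation}

Suppose that $\A_f=\A_{\tilde f}$, and let $d=f-\tilde f$. For large $s$ we have $\xi_1\le R$ and $\xi_2^2=2s\int_0^\infty f$, so~\eqref{eq:cubes} gives $\int_0^\infty d=0$. It also gives $4|\xi_1^3-\tilde\xi_1^3|=|\xi_2^3-\tilde\xi_2^3|$ for almost every $s$. We integrate this identity with respect to $1/s$. By Fubini's theorem, the integral of $|\xi_i^3-\tilde\xi_i^3|$ equals $3\int_0^\infty|\mu_i-\tilde\mu_i|\,\xi^2\dd\xi$. Therefore
\[
2\int_0^\infty\xi|d|\dd\xi=\int_0^\infty\Big|\xi d(\xi)+\int_\xi^\infty d\,\Big|\dd\xi .
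\]
By the triangle inequality,
\[
\int_0^\infty\Big|\int_\xi^\infty d\,\Big|\dd\xi\ \ge\ \int_0^\infty\xi|d|\dd\xi=\int_0^\infty\Big(\int_\xi^\infty|d|\Big)\dd\xi .
\]
Hence $|\int_\xi^\infty d|=\int_\xi^\infty|d|$ for every $\xi\ge0$. At $\xi=0$ this gives $d=0$. The last assertion follows from~\eqref{eq:limit}.
\end{proof}

Some restriction on the profiles is necessary, even apart from the symmetry $\A_{-f}=\A_f$. Between two global maxima of $a_f$, the envelope $\E_\tau a_f$ depends only on the values of $a_f$ between them, and outside it depends only on the values outside. Reversing the graph between the two maxima therefore preserves $\int(\E_\tau a_f-a_f)$. The same holds for minima and the lower envelope. If an asymmetric bump is flanked symmetrically by a pair of global maxima and a pair of global minima, it can thus be reversed without changing $\A_f$.

\section{Conclusions}\label{sec:concl}

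One height gauge detects every nontrivial entropy solution of the nonlinear SWE that starts from rest with a bounded, compactly supported displacement. After a finite time the water at the gauge stays at or below its rest level, and the integrated depression bounds the displaced volume with a sharp constant. The gauge can nevertheless remain exactly silent for a time inversely proportional to the amplitude. This effect is therefore absent both from the linearized equations and from short records of small smooth waves.

Detection is weaker than reconstruction, and one gauge can never distinguish a wave from its mirror image. We have proved recovery of the energy only in the limit of small amplitude, and identification only for fault profiles in that limit. We make no claim about the convergence of gradient iterations. The late signal is also weak, and friction, dispersion or bathymetry would modify it.

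Two questions remain open. The first is whether the full record determines a generic initial condition up to reflection. The second is whether every wave is still detected when the initial velocity is arbitrary. The assumption of zero velocity enters through the identity $P(0)=\|\phi\|_*$ in~\eqref{eq:P}. Without it, one would need to rule out entropy solutions that come to rest in finite time.

\end{document}
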